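\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newcommand{\btheta}{\bm{\theta}}
\newcommand{\htheta}{\hat{\bm{\theta}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bmeta}{\bm{\eta}}
\newcommand{\hU}{\hat{U}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\altmin}{\textsc{ALT-MIN-PHASE}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Alternating Minimization Guarantee\\ For Robust Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

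\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a signal $\btheta^*\in\real^d$ from Gaussian quadratic measurements, a fraction $\epsilon$ of which have been altered by an adversary. Barik, Krishna and Tan proposed an oracle-based alternating minimization algorithm for this task, and their main theorem bounds its error by $\tilde{\calO}(\sqrt{\epsilon})$. We give a short, self-contained proof of that theorem, for the same algorithm and under the same hypotheses. The stopping rule lets us compare the loss at the output directly with the loss at $\btheta^*$. Three elementary properties of Gaussian matrices then give the error bound. No gradients, Hessians or fourth-moment concentration are needed, and the signal may have any norm. A few further lines remove the dependence of the error on the size of the corruptions.
\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal to be reconstructed from the magnitudes of linear measurements, as is necessary in optics and crystallography. In the real Gaussian model, the signal $\btheta^*\in\real^d$ is fixed, the covariates $\bx_1,\dots,\bx_n$ are independent $\mathcal N(\bm 0,I_d)$ vectors, and the clean responses are $\inner{\bx_i}{\btheta^*}^2$ for $i\in[n]=\{1,\dots,n\}$. These do not distinguish $\btheta^*$ from $-\btheta^*$, so the error of an estimate is
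\[
\dist(\htheta,\btheta^*)=\min\{\|\htheta-\btheta^*\|,\|\htheta+\btheta^*\|\}.
\]
\citet{bkt} introduced the algorithm \altmin{} for the case in which $k=\epsilon n$ responses are arbitrarily corrupted. Their main theorem bounds its error explicitly in terms of $k$, $n$ and the largest corruption. Their argument, the only one for this theorem that we know of, passes through approximate stationary points and uses ten lemmas and three corollaries. Our contributions are as follows.
\begin{itemize}
\item We prove the full theorem (Theorem~\ref{thm:main}) from one deterministic lemma and one probabilistic lemma. The only quoted results are the textbook bounds on the norm of a Gaussian matrix and on the size of a net of the sphere.
\item We avoid the uniform concentration of fourth moments on which the original argument rests. This also closes a gap, since that concentration fails for some of the sample sizes the theorem allows.
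\item As a by-product, we obtain an error bound that depends only on the stopping threshold (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Solving The Phase Retrieval Problem}

\paragraph{Convex Formulations.}
The measurements are linear in $\btheta^*{\btheta^*}^{\top}$. This leads to semidefinite relaxations such as PhaseLift \citep{csv}, which have strong guarantees but optimize over $d\times d$ matrices.

\paragraph{Nonconvex Formulations.}
One may instead minimize the least squares loss over a set $U\subseteq[n]$ of measurements,
\begin{equation}\label{eq:loss}
f_U(\btheta)=\frac1{4|U|}\sum_{i\in U}\big(\inner{\bx_i}{\btheta}^2-y_i\big)^2 ,
\end{equation}
where $y_i$ is the $i$-th response. Two lines of work on the case $U=[n]$ are relevant here.
\begin{enumerate}
\item \emph{Finding a minimizer.} \citet{cls} analyze gradient descent from a spectral initialization, and \citet{sqw} show that the noiseless loss has no spurious local minima. Such results require control of the derivatives of the loss.
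\item \emph{Bounding the error of a minimizer.} \citet{em} and \citet{lm} treat independent noise, using the factorization of $\inner{\bx}{\btheta}^2-\inner{\bx}{\btheta^*}^2$ into two linear forms. For an arbitrary noise vector $\bmeta$ and a unit signal, \citet{sol}, \citet{hx} and \citet{cn} obtain error $\calO(\|\bmeta\|/\sqrt n)$. Huang and Xu do this by comparing the minimizer with the true signal and applying the small-ball method of \citet{men}.
\end{enumerate}
We take the factorization, the comparison and the small-ball idea from the second line of work. Its bound $\calO(\|\bmeta\|/\sqrt n)$ does not by itself give Theorem~\ref{thm:main}: here $U$ depends on the data, and the error must scale with $\|\bmeta\|_\infty^{1/2}$ rather than $\|\bmeta\|_\infty$.

\section{Phase Retrieval With Corruptions}

We use the corruption model of \citet{bkt}.

\begin{definition}[Strong Corruption Model]\label{def:model}
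Let $1\le k<n/2$ and $\epsilon=k/n$. An adversary who knows $\btheta^*$, all the covariates and the estimator chooses a set $C^*\subset[n]$ of size $k$ and a vector $\bmeta\in\real^n$ supported on $C^*$. The estimator receives the pairs $(\bx_i,y_i)$, where
\[
y_i=\inner{\bx_i}{\btheta^*}^2+\eta_i,\qquad i\in[n].
\]
\end{definition}

Other methods are known to tolerate a small constant fraction of corrupted responses, among them PhaseLift \citep{hand} and median-truncated gradient descent \citep{zcl}. \citet{br} and \citet{db} also allow corrupted covariates and heavy-tailed noise. These results concern different algorithms, and they do not bound the error of \altmin{}.

\section{Alternating Minimization Algorithm}

Algorithm~\ref{alg} restates the method of \citet{bkt}. After removing extreme responses, it alternates between selecting the measurements that fit best and refitting on them, as in iterative trimming for regression \citep{bjk,ss}. The refit is performed by an oracle that returns a global minimizer of~\eqref{eq:loss}. Ties may be broken arbitrarily.

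\begin{algorithm}[ht]
\caption{\altmin{} \citep{bkt}}\label{alg}
\textbf{Input}: $(\bx_i,y_i)_{i\in[n]}$ \qquad \textbf{Parameters}: $k$ and $\beta>0$
\begin{algorithmic}[1]
\STATE Remove all negative responses. Then remove the largest responses until a set $\tS$ of $n-k$ indices is left.
\STATE Set $\btheta^1=\bm 0$.
\FOR{$t=1,2,\dots$}
\STATE Let $U^t$ minimize $f_U(\btheta^t)$ over all $U\subset\tS$ with $|U|=n-2k$.
\STATE Obtain from the oracle a minimizer $\btheta^{t+1}$ of $f_{U^t}$ over $\real^d$.
\IF{$f_{U^t}(\btheta^t)-f_{U^t}(\btheta^{t+1})<\beta$}
\STATE Set $\hU=U^t$ and \textbf{return} $\htheta=\btheta^t$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Theoretical Result}

Write
\[
\Delta=\Delta(k,n)=\epsilon\sqrt{\log(1/\epsilon)}\,\log^2 k .
\]
The \emph{favorable corruption regime} $\calK$ consists of the increasing sequences $k=k_n<n/2$ along which $\Delta\to0$.

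\begin{theorem}[Theorem 1 of \citealp{bkt}]\label{thm:main}
There are absolute constants $C_1,C_2,C_3>0$ with the following property. Suppose that the data follow Definition~\ref{def:model} with $k\in\calK$, that $\delta\in(0,1]$, and that
\[
n=\Omega\Big(\frac{d\,\mathrm{polylog}(d)+\log(1/\delta)}{\epsilon^2\log(1/\epsilon)}\Big).
\]
Run Algorithm~\ref{alg} with $\beta=\epsilon^2$. Then, with probability at least $1-\delta-\calO(1/n)$, it stops after $\calO\big(\frac{\sum_i y_i^2}{4(n-k)\epsilon^2}\big)$ iterations and
\[
\dist(\htheta,\btheta^*)\le1.2\max\{\psi^{1/2},\psi\}\sqrt\epsilon,
\qquad\text{where}\quad
\psi=\frac{\sqrt{(C_1+\max_i|\eta_i|)(1+\Delta)}}{(1-3\epsilon)(C_2-\Delta)-C_3\Delta}.
\]
\end{theorem}

We make three remarks before the proof.
\begin{enumerate}
\item The error bound has a meaning only when the denominator of $\psi$ is positive. We prove it whenever this is so, which includes all large $n$. The iteration count omits the final pass, in which the stopping test succeeds.
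\item Of the sample size hypothesis we use only $n\ge d/(\epsilon^2\log(1/\epsilon))$. The failure probability is at most $5/n$, whatever the value of $\delta$, and the maximum in $\psi$ may be restricted to $i\in\hU$. We do not assume $\|\btheta^*\|=1$.
\item The original argument follows the framework of \citet{ckmy}. It bounds a Hessian, deduces that $\htheta$ is nearly stationary, and then analyzes the gradient. For this it needs $\frac1n\sum_i\inner{\bx_i}{\bz}^4$ to be bounded uniformly over unit vectors $\bz$ (Lemmas 7 and 9 of the 2024 arXiv version). But at $\bz=\bx_1/\|\bx_1\|$ this average is at least $\|\bx_1\|^4/n\approx d^2/n$, which diverges for the admissible choice $n\approx d^{3/2}$, $\epsilon\approx d^{-1/5}$. Our proof needs only a \emph{lower} bound on a quartic sum, and a few large terms cannot spoil a lower bound.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

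Replacing $\btheta^*$ by $-\btheta^*$ does not change the data. We choose the sign so that
\[
\bu=\htheta-\btheta^*,\qquad \bv=\htheta+\btheta^*,\qquad r=\|\bu\|,\qquad s=\|\bv\|
\]
satisfy $r\le s$. Then $r=\dist(\htheta,\btheta^*)$, and $\|\btheta^*\|=\frac12\|\bv-\bu\|\le s$. We also write
\[
a_i=\inner{\bx_i}{\htheta}^2-\inner{\bx_i}{\btheta^*}^2=\inner{\bx_i}{\bu}\inner{\bx_i}{\bv},
\]
\[
B=\hU\cap C^*,\qquad H=\max_{i\in\hU}|\eta_i|,\qquad M=\max_{i\in[n]}\inner{\bx_i}{\btheta^*}^2,\qquad L=\log(e/\epsilon).
\]

\subsection{Convergence to An Approximate Minimizer}

The first lemma is deterministic. Parts (i) and (ii) are essentially in \citet{bkt}. Part (iii) replaces their analysis of stationary points.

\begin{lemma}\label{lem:det}
For every $\beta>0$:
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} stops, and at most $\frac{\sum_i y_i^2}{4(n-k)\beta}$ iterations precede the final one;
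\item[(ii)] $H\le M$;
\item[(iii)] $\sum_{i\in\hU}a_i^2\le4n\beta+2\sum_{i\in B}\eta_ia_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The loss is nonnegative and starts at $f_{U^1}(\bm0)\le f_{\tS}(\bm0)\le\frac{\sum_iy_i^2}{4(n-k)}$. If iteration $t$ does not stop, then $f_{U^{t+1}}(\btheta^{t+1})\le f_{U^t}(\btheta^{t+1})\le f_{U^t}(\btheta^t)-\beta$.

(ii) Every response outside $[0,M]$ is corrupted. So if $q$ responses are negative, at most $k-q$ exceed $M$, and line~1 removes all of them. For $i\in\tS$, both $y_i$ and $\inner{\bx_i}{\btheta^*}^2$ therefore lie in $[0,M]$, and $\eta_i$ is their difference.

(iii) The oracle's answer has loss at most that of $\btheta^*$, so the stopping rule gives $f_{\hU}(\htheta)<f_{\hU}(\btheta^*)+\beta$. Hence
\[
\sum_{i\in\hU}(a_i-\eta_i)^2\le\sum_{i\in\hU}\eta_i^2+4n\beta .
\]
Expand the square and recall that $\eta_i=0$ outside $C^*$.
\end{proof}

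\subsection{Proximity to the True Signal}

The second lemma bounds the two sides of (iii). It concerns only the covariates and is uniform over sets and vectors, so it applies whatever the adversary and the algorithm do. Let $X_J$ be the matrix with rows $\bx_i^\top$, $i\in J$, and let $\|X_J\|$ be its operator norm.

\begin{lemma}\label{lem:gauss}
Let $d\le k\le n/50$ and $c=2^{-70}$. With probability at least $1-5/n$, all of the following hold:
\begin{enumerate}
\item[(a)] $M\le4\|\btheta^*\|^2\log n$;
\item[(b)] $\|X_J\|^2\le16kL$ for every $J\subseteq[n]$ with $|J|\le k$;
\item[(c)] $\sum_{i\in U}\inner{\bx_i}{\bz}^2\inner{\bx_i}{\bz'}^2\ge cn\|\bz\|^2\|\bz'\|^2$ for all $\bz,\bz'\in\real^d$ and every $U\subseteq[n]$ with $|U|\ge3n/4$.
\end{enumerate}
\end{lemma}

Part (b) is the subset strong smoothness property of \citet{bjk}, and part (c) is a small-ball estimate. Each part follows from a union bound, given in Appendix~\ref{app}. We have not tried to optimize constants.

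\begin{proof}[Proof of Theorem~\ref{thm:main}]
The iteration bound is Lemma~\ref{lem:det}(i). Take $C_1=C_3=1$ and $C_2=c/200$.

\emph{The parameters.} The sample size hypothesis gives $k\ge d/(\epsilon\log(1/\epsilon))\ge ed$. Thus $d\le k$ and $\log k\ge1$, and so $\epsilon\le2\Delta$. The denominator of $\psi$ equals
\[
(1-3\epsilon)C_2-(2-3\epsilon)\Delta\le C_2-\Delta/2 .
\]
It tends to $C_2$ when $\Delta\to0$. Whenever it is positive, we have $\Delta<2C_2<1/100$, hence $\epsilon\le1/50$, and also
\begin{equation}\label{eq:psi}
\psi\ge(200/c)\sqrt{1+H}.
\end{equation}
Moreover $\epsilon\log^2k\le\Delta\le1$ and $\log n\le\log k+L$. Since $\epsilon=e^{1-L}$, it follows that
\begin{equation}\label{eq:logs}
\epsilon L^2\log n\le\sqrt\epsilon\,L^2+\epsilon L^3\le16e^{-3/2}+27e^{-2}<9 .
\end{equation}

\emph{The error.} Work on the event of Lemma~\ref{lem:gauss}. By (c), $\sum_{i\in\hU}a_i^2\ge cn\,r^2s^2$. By Cauchy--Schwarz and (b), $\sum_{i\in B}|a_i|\le\|X_B\bu\|\,\|X_B\bv\|\le16kL\,rs$. Lemma~\ref{lem:det}(iii) with $\beta=\epsilon^2$ therefore gives
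\begin{equation}\label{eq:key}
c\,r^2s^2\le4\epsilon^2+32\,\epsilon LH\,rs .
\end{equation}
If $r\le\sqrt\epsilon$, we are done by~\eqref{eq:psi}. Otherwise $rs^2\ge\epsilon^{3/2}$. By (ii) and (a) we have $H\le4s^2\log n$, so $H/s\le2\sqrt{H\log n}$. Dividing~\eqref{eq:key} by $rs^2$ and using~\eqref{eq:logs},
\[
c\,r\le4\sqrt\epsilon+64\,\epsilon L\sqrt{H\log n}\le4\sqrt\epsilon+192\sqrt{H\epsilon}\le200\sqrt{(1+H)\epsilon}.
\]
By~\eqref{eq:psi}, this gives $r\le\psi\sqrt\epsilon$.
\end{proof}

\section{Removing The Dependence On The Corruptions}

This section is not needed for Theorem~\ref{thm:main}. The error bound above never used the fact that $\hU$ consists of the measurements with the smallest residuals. Using it, through the exchange argument that is standard for trimmed losses \citep{bjk,ss,bkt}, gives a sharper result.

\begin{theorem}\label{thm:sharp}
Suppose that the data follow Definition~\ref{def:model}, with $d\le k\le n/50$ and $\epsilon L\log n\le c/20000$. With probability at least $1-5/n$, for every $\beta>0$ the output of Algorithm~\ref{alg} satisfies
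\[
\|\htheta-\btheta^*\|\,\|\htheta+\btheta^*\|\le4\sqrt{\beta/c}.
\]
\end{theorem}

\begin{proof}
We keep the notation of Section~\ref{sec:proof} and work on the event of Lemma~\ref{lem:gauss}. For every $i$,
\begin{equation}\label{eq:clip}
\min\{M,|a_i|\}\le3\sqrt M\,|\inner{\bx_i}{\bu}|.
\end{equation}
This is clear if $|\inner{\bx_i}{\bu}|\ge\sqrt M$. Otherwise it holds because $|\inner{\bx_i}{\bv}|=|\inner{\bx_i}{\bu+2\btheta^*}|\le3\sqrt M$.

The set $\tS\setminus\hU$ has $k$ elements, of which at most $k-|B|$ lie in $C^*$. So there is an injection $j$ from $B$ into $\tS\setminus(\hU\cup C^*)$. For $i\in B$, the choice of $\hU$ gives $|a_i-\eta_i|\le|a_{j(i)}|$. Together with Lemma~\ref{lem:det}(ii) and~\eqref{eq:clip}, this yields
\[
|\eta_i|\le\min\{M,|a_i|+|a_{j(i)}|\}\le3\sqrt M\big(|\inner{\bx_i}{\bu}|+|\inner{\bx_{j(i)}}{\bu}|\big).
\]
By (a) and (b),
\[
\sum_{i\in B}\eta_i^2\le18M\big(\|X_B\bu\|^2+\|X_{j(B)}\bu\|^2\big)\le2304\,kL\,r^2s^2\log n\le\frac{cn}{8}\,r^2s^2 .
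\]
Now insert $2\eta_ia_i\le\frac12a_i^2+2\eta_i^2$ into Lemma~\ref{lem:det}(iii) and apply (c):
\[
cn\,r^2s^2\le\sum_{i\in\hU}a_i^2\le8n\beta+4\sum_{i\in B}\eta_i^2\le8n\beta+\frac{cn}2\,r^2s^2 .
\]
Hence $r^2s^2\le16\beta/c$.
\end{proof}

In the setting of Theorem~\ref{thm:main}, these hypotheses hold for all large $n$, since $\epsilon L\log n\le9/L\to0$ by~\eqref{eq:logs}. The choice $\beta=\epsilon^2$ then gives error $\calO(\min\{\sqrt\epsilon,\epsilon/\|\btheta^*\|\})$, and a smaller $\beta$ gives any desired accuracy. The impossibility argument for Proposition~1 of \citet{bkt} is no obstacle to this, because it compares the laws of a single measurement rather than of all $n$.

\section{Conclusion}

The guarantee for \altmin{} follows from comparing its output with the true signal on the final set of measurements. All we ask of the oracle is that its answer have loss at most that of $\btheta^*$. We have not addressed its implementation, which \citet{bkt} study in a separate theorem for corruptions independent of the covariates. It would be interesting to know whether Theorem~\ref{thm:sharp} remains true for a small constant $\epsilon$.

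\appendix

\section{Proof of Lemma~\ref{lem:gauss}}\label{app}

We use two standard facts \citep[Corollary~5.35 and Lemma~5.2]{ver}.
\begin{itemize}
\item For $t\ge0$, an $m\times d$ matrix of independent standard normal entries has operator norm at most $\sqrt m+\sqrt d+t$, except with probability at most $2e^{-t^2/2}$.
\item For $\rho>0$, the unit sphere of $\real^d$ contains a $\rho$-net of at most $(1+2/\rho)^d$ points.
\end{itemize}

\begin{proof}
(a) A standard normal variable exceeds $2\sqrt{\log n}$ in absolute value with probability at most $2/n^2$. So (a) fails with probability at most $2/n$.

(b) Let $m\in\{k,n\}$ and $\ell=m\log(en/m)$. Then $\ell\ge m\ge d$, and $\ell\ge\log(en)$ because $m\log(en/m)$ increases on $[1,n]$. There are at most $e^{\ell}$ sets $J$ of size $m$. By the first fact with $t=2\sqrt\ell$, they all satisfy $\|X_J\|^2\le16\ell$, except with probability at most $2e^{-\ell}\le1/n$. The case $m=k$ gives (b), since deleting rows cannot increase the norm. The case $m=n$ gives $\|X_{[n]}\|^2\le16n$, which we use next.

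(c) Let $\tau=2^{-17}$, and fix a $(\tau/16)$-net of the unit sphere with at most $2^{23d}\le2^{n/2}$ points. For a fixed net point $\bw$, the events $|\inner{\bx_i}{\bw}|\le2\tau$ are independent, and each has probability at most $4\tau/\sqrt{2\pi}\le2^{-16}$. The probability that $n/8$ or more of them occur is at most $2^n(2^{-16})^{n/8}=2^{-n}$. So, except with probability $2^{-n/2}\le1/n$, fewer than $n/8$ occur for every net point.

Given a unit vector $\bz$, choose a net point $\bw$ within distance $\tau/16$ of it. Then $\|X_{[n]}(\bz-\bw)\|^2\le n\tau^2/16$, so $|\inner{\bx_i}{\bz-\bw}|>\tau$ for at most $n/16$ indices. Hence $|\inner{\bx_i}{\bz}|\ge\tau$ for all but at most $n/4$ indices. For unit vectors $\bz,\bz'$ and $|U|\ge3n/4$, at least $n/4$ indices in $U$ therefore satisfy $\inner{\bx_i}{\bz}^2\inner{\bx_i}{\bz'}^2\ge\tau^4$. Since $\tau^4/4=c$, part (c) follows by homogeneity.

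The failure probabilities add up to at most $2/n+2/n+1/n=5/n$.
\end{proof}

\end{document}
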